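\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{Projection-free Adaptive Regret from a Single Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lu, Brukhim, Gradu and Hazan \cite{LBGH} showed that a membership oracle for the decision set suffices for near-optimal adaptive regret in online convex optimization: $\tilde O(\sqrt{|I|})$ on every interval $I$ for convex losses, and $O(\log^2 T)$ for strongly convex losses. Their proof combines a penalized gradient method with a subgradient estimator and two meta-algorithms taken from earlier papers.

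We give a short, self-contained proof of these guarantees. It rests on one geometric inequality and one non-increasing potential. There is no split into the regret of base learners and the regret of a meta-algorithm, and the two classes of losses differ only in the choice of a parameter. Each bound matches or improves the original one, and each is attained with $O(d\log T)$ membership calls per round.
\end{abstract}

\section{Introduction}

We study online convex optimization when the environment changes over time and the decision set $\K\subset\reals^d$ can be accessed only by asking whether a point belongs to it. The learner should have small regret on every interval of time, while asking few such questions.

This problem was solved in \cite{LBGH} by an argument with three layers. A randomized estimator for subgradients of the Minkowski functional is quoted from \cite{Mha}. Gradient descent is then run on a penalized loss, and its analysis tracks the bias and variance of the estimator. Finally, copies of this method are aggregated by the meta-algorithm of \cite{HS} for strongly convex losses, and by that of \cite{LH} for convex losses.

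We obtain the same guarantees from two short lemmas. The only outside facts we use are elementary convexity and Markov's inequality.

\subsection{Summary of results}

Scale the problem so that the diameter of $\K$ and the Lipschitz constant of the losses equal $1$, and let $\K$ contain the ball of radius $1/\kappa$ about the origin.

The first lemma turns any point $y$ into a feasible point $x$ and a vector $v$ of norm $O(\kappa)$ such that, with high probability and up to a negligible error,
\[
\|y-x\|\le\ip{v}{y-u}\qquad\text{for all }u\in\K .
\]
The price of feasibility is therefore the regret of a linear loss. Once this inequality holds, the rest of the argument is deterministic. In particular, the $O(\kappa\sqrt T)$ bound for the gradient method of \cite{LBGH} follows from one telescoping sum (Theorem~\ref{thm:ogd}).

The second lemma treats all intervals together. Each dyadic interval $J$ keeps a concave quadratic $Q_J(u)$, with leading coefficient $-a_J$, which records the regret on $J$ against $u$. We choose $y$ as a weighted average of the maximizers of these quadratics, and check that
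\[
\sum_J\frac{|J|^2}{a_J}\exp\Big(\max_{\|u\|\le1}Q_J(u)\Big)
\]
never increases. This gives the main result, Theorem~\ref{thm:main}, which contains both the static and the adaptive bounds, for both classes of losses. When $\partial\K$ is smooth the same proof needs no randomness (Theorem~\ref{thm:smooth}). Table~\ref{tab} compares the five regret theorems of \cite{LBGH} with what is proved here.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{|l|c|c|c|}
\hline
Setting & Regret in \cite{LBGH} & Calls in \cite{LBGH} & Regret here\\
\hline
convex, $[1,T]$ & $\kappa\sqrt T$ & $d\log T$ & $\kappa\sqrt T$\\
\hline
strongly convex, $[1,T]$ & $\frac{\kappa^2}{\lambda}\log T$ & $d\log T$ & $\frac{\kappa^2}{\lambda}\log T$\\
\hline
convex, any $I$ & $\kappa|I|^{1/2+\alpha}\sqrt{\log T}$ & $\frac d\alpha\log T\log\log T$ & $\kappa\sqrt{|I|\log(eT/|I|)}$\\
\hline
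strongly convex, any $I$ & $\frac{\kappa^2}{\lambda}\log^2T$ & $d\log^2T$ & $\frac{\kappa^2}{\lambda}\log T\log(2|I|)$\\
\hline
convex, smooth $\partial\K$, any $I$ & $\kappa^2\sqrt T$ & $d\log T$ & $\kappa\sqrt{|I|\log(eT/|I|)}$\\
\hline
\end{tabular}
\caption{Bounds up to constants. Here $\lambda$ is the strong convexity parameter and $\alpha>0$ is arbitrary. The last row is deterministic. The last column uses $O(d\log T)$ calls per round throughout. As in \cite{LBGH}, call counts omit the dependence on $d$ and on the geometry of $\K$ inside the logarithm.}
\label{tab}
\end{table}

\subsection{Related work}

Adaptive regret was introduced in \cite{HS}. Bounds that scale with the interval, and the dyadic covering that we use, are due to \cite{DGS}. They were sharpened in \cite{JOWW}, and an interval cost of the form $1+\log(T/|I|)$ appears in \cite{Agg}. The first projection-free adaptive guarantees are those of \cite{GK}.

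Restoring feasibility with the Minkowski functional, and paying for it with a subgradient of that functional, is the idea of \cite{Mha}, which builds on \cite{CO}. Estimating a subgradient by finite differences at a random nearby point is due to \cite{LSV}. Our estimate is a one-sided version of the simplified argument in \cite[Lemmas 10 and 11]{AGGW}. Sharing one feasibility step among many learners on a ball is the approach of \cite{ZXZZ,YWZZ}, who use Euclidean projections.

Quadratic surrogates and averages tilted by the learning rate come from MetaGrad \cite{EK}, which relies on an inequality of \cite{CMS} that we also use. The isotropic surrogate is from \cite{WLZ}, and \cite{ZWTZ} runs such surrogates on dyadic intervals. For static regret, \cite{Asg} uses a potential involving the optimal value of a quadratic and the logarithm of its curvature.

\paragraph{The shortest earlier route.}
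A remark in \cite{LBGH} observes that one may instead apply the reduction of \cite{Mha} to an adaptive algorithm on the ball. Doing so with \cite{AGGW} and \cite{ZWTZ} is the shortest earlier proof we know of, and the closest to ours. It needs a regret theorem for the base learners, a second one for a sleeping-experts algorithm, and their combination over a grid of learning rates. It also loses a logarithmic factor on long intervals, so the $O(\sqrt T)$ statements need a separate argument.

Our simplification is to weight each interval by the quantity that we want to bound, the maximum of $Q_J$, instead of by the performance of a learner. The usual stability estimate for a regularized leader then cancels against the growth of $a_J$ within each round. One monotone sum replaces both regret theorems, each interval needs only one rate, and the $O(\sqrt T)$ bounds are special cases. Like \cite{LBGH}, and unlike \cite{ZWTZ}, we assume that $\lambda$ is known.

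\section{Preliminaries}

In rounds $t=1,\dots,T$, where $T\ge2$, the player picks $x_t\in\K$ and then sees a loss $f_t$, which may depend on everything that has happened so far. Norms are Euclidean, $\B$ is the closed unit ball, and logarithms are natural.

\subsection{Adaptive regret and the oracle}

For an interval of rounds $I\subseteq[1,T]$, let
\[
\Reg(I)=\sum_{t\in I}f_t(x_t)-\min_{u\in\K}\sum_{t\in I}f_t(u).
\]
The ordinary regret is $\Reg([1,T])$, and the adaptive regret is $\max_I\Reg(I)$. A call to the membership oracle reports whether a given point lies in $\K$.

\subsection{Assumptions}

\begin{assumption}\label{as:set}
The set $\K$ is closed and convex, has diameter $D$, and contains $r\B$ for some $r>0$. We write $\kappa=D/r\ge2$.
\end{assumption}

\begin{assumption}\label{as:loss}
Each $f_t$ is convex on $\K$, and at each $x\in\K$ the player can obtain a subgradient $\nabla f_t(x)$ of norm at most $G$.
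\end{assumption}

\begin{definition}
The loss $f_t$ is $\lambda$-strongly convex if
\begin{equation}\label{eq:sc}
f_t(x)-f_t(u)\le\ip{\nabla f_t(x)}{x-u}-\frac\lambda2\|x-u\|^2\qquad\text{for all }x,u\in\K .
\end{equation}
General convex losses are the case $\lambda=0$.
\end{definition}

Regret bounds in theorems are stated for general $G$ and $D$. \emph{Everywhere else we take $G=D=1$.} This amounts to replacing $\K$ by $\K/D$ and $f_t(x)$ by $f_t(Dx)/(GD)$, which divides regret by $GD$ and turns $\lambda$ into $\lambda D/G$. In these units
\[
\kappa^{-1}\B\subseteq\K\subseteq\B\qquad\text{and}\qquad\lambda\le2 .
\]
For the last inequality, add \eqref{eq:sc} to its copy with $x$ and $u$ exchanged. This gives $\lambda\|x-u\|^2\le2\|x-u\|$, and we may take $\|x-u\|=1$.

\section{Feasibility via a Membership Oracle}

\begin{algorithm}[ht]
\caption{$\textsc{Retract}(y)$, with accuracy $\eps=T^{-2}$}
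\label{alg:retract}
\begin{algorithmic}[1]
\STATE If $y\in\K$, return $(x,v)=(y,0)$.
\STATE Set $R=1+\|y\|$ and $\delta=\eps^2/(6d\kappa R)$. Let $\tilde\gamma$ be the estimate of Lemma~\ref{lem:gauge} with $\theta=\delta^3$.
\STATE Draw $z$ uniformly from the cube $y+[0,\delta]^d$.
\STATE Return $x=y/\tilde\gamma(y)$ and the vector $v$ with coordinates $v_i=\big(\tilde\gamma(z+\delta^2e_i)-\tilde\gamma(z)\big)/\delta^2$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:retract} is our only means of access to $\K$. It uses the Minkowski functional
\[
\gamma(w)=\inf\{c>0:\ w\in c\K\},
\]
whose standard properties are recorded below and verified in the appendix.

\begin{lemma}\label{lem:gauge}
The function $\gamma$ is convex, positively homogeneous and $\kappa$-Lipschitz, and $\gamma(w)\ge\|w\|$. For $c>0$, we have $w/c\in\K$ if and only if $c\ge\gamma(w)$. A number $\tilde\gamma(w)\in[\gamma(w),\gamma(w)+\theta]$ can be found with $O(\log(2+\kappa\|w\|/\theta))$ membership calls.
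\end{lemma}

\begin{lemma}[\textbf{The price of feasibility}]\label{lem:retract}
Algorithm~\ref{alg:retract} makes $O(d\log(d\kappa RT))$ calls. It always returns $x\in\K$ and $\|v\|_\infty\le2\kappa$. With probability at least $1-\eps$,
\begin{equation}\label{eq:cert}
\|v\|\le2\kappa\qquad\text{and}\qquad\|y-x\|\le\ip{v}{y-u}+\eps\quad\text{for all }u\in\K .
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $y\notin\K$. The algorithm evaluates $\tilde\gamma$ at $d+2$ points of norm at most $R$, so Lemma~\ref{lem:gauge} gives the number of calls and shows that $x\in\K$. Put
\[
\Delta_i(w)=\frac{\gamma(w+\delta^2e_i)-\gamma(w)}{\delta^2}\in[-\kappa,\kappa].
\]
Then $|v_i-\Delta_i(z)|\le\delta$, and in particular $|v_i|\le2\kappa$.

Let $s$ be a subgradient of $\gamma$ at $z$, so that $\|s\|\le\kappa$. By convexity $\Delta_i(z-\delta^2e_i)\le s_i\le\Delta_i(z)$, and hence
\[
\|v-s\|\le d\delta+\sum_{i=1}^d\big(\Delta_i(z)-\Delta_i(z-\delta^2e_i)\big).
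\]
The points $z$ and $z-\delta^2e_i$ are uniform on two cubes that share a fraction $1-\delta$ of their volume, so each summand has mean at most $2\kappa\delta$. The right side thus has mean at most $3d\kappa\delta=\eps^2/(2R)$. By Markov's inequality, with probability at least $1-\eps$,
\begin{equation}\label{eq:close}
\|v-s\|\le\frac{\eps}{2R}.
\end{equation}

Assume \eqref{eq:close}. Then $\|v\|\le2\kappa$. For $u\in\K$ we have $\gamma(u)\le1<\tilde\gamma(y)$, and $\|x\|\le1$, so
\begin{align*}
\|y-x\|=(\tilde\gamma(y)-1)\|x\|
&\le\gamma(z)-\gamma(u)+\kappa\|y-z\|+\delta^3\\
&\le\ip{s}{y-u}+2\kappa\|y-z\|+\delta^3 .
\end{align*}
Since $\|y-z\|\le\sqrt d\,\delta$, the last two terms total at most $3d\kappa\delta\le\eps/2$. Since $\|y-u\|\le R$, replacing $s$ by $v$ costs at most another $\eps/2$.
\end{proof}

Each algorithm below calls \textsc{Retract} once per round, with fresh randomness. Call a run \emph{good} if \eqref{eq:cert} holds in every round. By Lemma~\ref{lem:retract}, applied conditionally on the past, and a union bound, a run is good with probability at least $1-1/T$. On any run the regret on any interval is at most $T$. So a bound proved for good runs also holds in expectation, after adding $1$.

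\section{Regret Guarantee for Lazy Gradient Descent}

Before turning to adaptive regret, we show that Lemma~\ref{lem:retract} alone proves the basic theorem of \cite{LBGH} for the iteration considered there. Starting from $y_1\in\K$, it plays $x_t$, where
\begin{equation}\label{eq:ogd}
(x_t,v_t)=\textsc{Retract}(y_t),\qquad y_{t+1}=y_t-\eta\big(\nabla f_t(y_t)+c\,v_t\big),\qquad\eta=\frac1{\kappa\sqrt T}.
\end{equation}
This is their Algorithm~1, with its approximations supplied by \textsc{Retract}. The step size is their $r/(G\sqrt T)$ in our units, and the penalty coefficient $c$ may be any number in $[1,3]$. Later sections do not depend on this one.

\begin{theorem}\label{thm:ogd}
Let Assumption~\ref{as:set} hold, and let the losses be convex and $G$-Lipschitz on $\reals^d$. Iteration \eqref{eq:ogd} makes $O(d\log(d\kappa T))$ membership calls per round. With probability at least $1-1/T$, and also in expectation,
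\[
\Reg([1,T])=O\Big(\frac{D^2G\sqrt T}{r}\Big).
\]
\end{theorem}

\begin{proof}
Let $h_t=\nabla f_t(y_t)+c\,v_t$. On every run $\|h_t\|\le7\kappa\sqrt d$, so $\|y_t\|\le1+7\sqrt{dT}$, which gives the number of calls. On a good run $\|h_t\|\le7\kappa$, and for $u\in\K$,
\begin{align*}
f_t(x_t)-f_t(u)&\le f_t(y_t)-f_t(u)+c\|y_t-x_t\|\le\ip{h_t}{y_t-u}+3\eps\\
&=\frac{\|y_t-u\|^2-\|y_{t+1}-u\|^2}{2\eta}+\frac\eta2\|h_t\|^2+3\eps .
\end{align*}
The sum over $t$ telescopes, as in \cite{Zin}, and is at most $25\kappa\sqrt T+3/T$.
\end{proof}

\section{Adaptive Regret Guarantees from One Potential}

We now state the main result.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:set} and~\ref{as:loss}, Algorithm~\ref{alg:main} uses one subgradient and $O(d\log(d\kappa T))$ membership calls per round. The following bounds hold in expectation. With probability at least $1-1/T$ they hold for all intervals $I\subseteq[1,T]$ at once.
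\begin{enumerate}
\item[(a)] For convex losses, with the rates \eqref{eq:rate-a},
\[
\Reg(I)=O\Big(\frac{D^2G}{r}\sqrt{|I|\log\frac{eT}{|I|}}\Big).
\]
In particular, the regret on every interval is $O(D^2G\sqrt T/r)$.
\item[(b)] For $\lambda$-strongly convex losses, $\lambda>0$, with the rates \eqref{eq:rate-b},
\[
\Reg(I)=O\Big(\frac{G^2D^2\log T\,\log(2|I|)}{r^2\lambda}\Big),\qquad
\Reg([1,T])=O\Big(\frac{G^2D^2\log T}{r^2\lambda}\Big).
\]
\end{enumerate}
\end{theorem}

Let $\J$ consist of $[1,T]$ and all dyadic intervals $[(i-1)2^k+1,\,i2^k]\subseteq[1,T]$, where $i\ge1$ and $k\ge0$. We call its members \emph{blocks}. Write $\phi(n)=\sqrt{n\log(eT/n)}$. The following counting facts are checked in the appendix.

\begin{lemma}\label{lem:dyadic}
We have $\sum_{J\in\J}|J|^2\le3T^2$. Every interval $I\subseteq[1,T]$ can be partitioned into $O(\log(2|I|))$ blocks, whose values $\phi(|J|)$ sum to $O(\phi(|I|))$.
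\end{lemma}

Each block $J$ has a fixed rate $\eta_J$ and stores a quadratic $Q_J(u)=-a_J\|u\|^2+\ip{p_J}{u}+c_J$. From the current quadratic we read off a point and a weight:
\begin{equation}\label{eq:uw}
u_J=\operatorname*{arg\,max}_{u\in\B}Q_J(u)=\frac{p_J}{\max\{2a_J,\|p_J\|\}},\qquad
w_J=\frac{|J|^2}{a_J}\,e^{Q_J(u_J)} .
\end{equation}

\begin{algorithm}[ht]
\caption{Adaptive regret via a membership oracle}
\label{alg:main}
\begin{algorithmic}[1]
\STATE Input: rates $\eta_J\in(0,\frac14]$. Every block starts with $Q_J(u)=-\|u\|^2$.
\FOR{$t=1,\dots,T$}
\STATE Using \eqref{eq:uw}, set $y_t=\sum_{J\ni t}\eta_Jw_Ju_J\big/\sum_{J\ni t}\eta_Jw_J$.
\STATE Compute $(x_t,v_t)=\textsc{Retract}(y_t)$ and play $x_t$.
\STATE Set $g_t=(\nabla f_t(x_t)+5v_t)/(11\kappa)$.
\STATE For each $J\ni t$, add $\eta_J\ip{g_t}{y_t-u}-\eta_J^2\|y_t-u\|^2$ to $Q_J(u)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

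Note that $y_t\in\B$ on every run. Each round lies in $O(\log T)$ blocks, so the work outside \textsc{Retract} is $O(d\log T)$ operations per round.

\begin{lemma}[\textbf{The potential}]\label{lem:potential}
If $\|g_t\|\le1$ for all $t$, then $\sum_{J\in\J}w_J$ never increases. Consequently, for every block $J$ and every $u\in\B$,
\begin{equation}\label{eq:block}
\sum_{t\in J}\Big(\ip{g_t}{y_t-u}-\eta_J\|y_t-u\|^2\Big)\le\frac1{\eta_J}\log\frac{9T^2(1+\eta_J^2|J|)}{|J|^2}.
\end{equation}
\end{lemma}

\begin{proof}
Fix a round $t$ and a block $J\ni t$. Write $Q,a,\eta$ for $Q_J,a_J,\eta_J$ at the start of the round. Let $q$ be the quadratic added in this round, which raises $a$ to $a'=a+\eta^2$, and put $b_J=\eta\ip{g_t}{y_t-u_J}$. Since $\|y_t-u_J\|\le2$ and $\eta\le\frac14$, we have $|b_J|\le\frac12$, and
\[
\|\nabla q(u_J)\|\le\eta+4\eta^2\le2\eta,\qquad q(u_J)\le b_J-b_J^2\le\log(1+b_J).
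\]
The last step holds because $\log(1+b)-b+b^2$ vanishes at $0$ and has derivative $b(1+2b)/(1+b)$.

Let $u\in\B$. Optimality of $u_J$ gives $\ip{\nabla Q(u_J)}{u-u_J}\le0$. Expanding $Q+q$ about $u_J$ therefore yields
\[
(Q+q)(u)\le Q(u_J)+\log(1+b_J)+2\eta\|u-u_J\|-a'\|u-u_J\|^2 .
\]
The last two terms total at most $\eta^2/a'=1-a/a'\le\log(a'/a)$. By \eqref{eq:uw}, the new weight of $J$ is thus at most $w_J(1+b_J)$. Blocks not containing $t$ are unchanged, so the total weight grows by at most
\[
\sum_{J\ni t}w_Jb_J=\Big\langle g_t,\ \sum_{J\ni t}\eta_Jw_J(y_t-u_J)\Big\rangle=0 .
\]

The total weight starts at $\sum_J|J|^2\le3T^2$. After the last round we therefore have $w_J\le3T^2$, that is, $Q_J(u)\le\log(3T^2a_J/|J|^2)$ on $\B$, where $a_J=1+\eta_J^2|J|$. The left side of \eqref{eq:block} equals $(Q_J(u)+\|u\|^2)/\eta_J$, and $\|u\|^2\le1\le\log3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
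Lemma~\ref{lem:retract} with $R\le2$ gives the number of calls. Consider a good run. Then $\|g_t\|\le(1+10\kappa)/(11\kappa)\le1$, so Lemma~\ref{lem:potential} applies.

Fix $u\in\K$. The function $x\mapsto\ip{\nabla f_t(x_t)}{x-u}-\frac\lambda2\|x-u\|^2$ has Lipschitz constant at most $1+2\lambda\le5$ on $\B$. Hence \eqref{eq:sc} and \eqref{eq:cert} give
\begin{align}
f_t(x_t)-f_t(u)&\le\ip{\nabla f_t(x_t)}{y_t-u}-\frac\lambda2\|y_t-u\|^2+5\|y_t-x_t\|\notag\\
&\le11\kappa\Big(\ip{g_t}{y_t-u}-\frac{\lambda}{22\kappa}\|y_t-u\|^2\Big)+5\eps .\label{eq:round}
\end{align}
The terms $5\eps$ total at most $5/T$. This, and the additive $1$ needed for the expectation, are absorbed by the claimed bounds because $\kappa\ge2$ and $\lambda\le2$. It remains to choose the rates.

(a) Here $\lambda=0$. For a block $J$ let $n=|J|$ and $\ell=\log(eT/n)\ge1$, and take
\begin{equation}\label{eq:rate-a}
\eta_J=\min\big\{\tfrac14,\ \sqrt{\ell/n}\big\}.
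\end{equation}
If $\eta_J=\sqrt{\ell/n}$, the logarithm in \eqref{eq:block} equals $\log9+2(\ell-1)+\log(1+\ell)\le4\ell$. Since $\|y_t-u\|\le2$,
\[
\sum_{t\in J}\ip{g_t}{y_t-u}\le4\eta_Jn+\frac{4\ell}{\eta_J}=8\phi(n).
\]
Otherwise $n<16\ell$, and the same sum is trivially at most $2n\le8\phi(n)$. Summing \eqref{eq:round} over the partition of $I$ in Lemma~\ref{lem:dyadic} gives $\Reg(I)=O(\kappa\,\phi(|I|))$. Finally, $\phi(|I|)\le\sqrt T$, because $\log(e\xi)\le\xi$ for $\xi>0$.

(b) For every block take
\begin{equation}\label{eq:rate-b}
\eta_J=\frac{\lambda}{22\kappa}\le\frac14 .
\end{equation}
The bracket in \eqref{eq:round} is now exactly the summand in \eqref{eq:block}. Each block therefore contributes at most $242\kappa^2\lambda^{-1}\log(18T^2)$ to the regret. The interval $[1,T]$ is itself a block, and any $I$ is a disjoint union of $O(\log(2|I|))$ blocks.
\end{proof}

\section{Deterministic Guarantees for Smooth Sets}

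Randomness was used only to obtain \eqref{eq:close}. Under the smoothness hypothesis of \cite{LBGH}, that inequality holds without it.

\begin{theorem}\label{thm:smooth}
Suppose that each $b\in\partial\K$ has a unique outer unit normal $\nu(b)$, and that $N(b)=\nu(b)/\ip{b}{\nu(b)}$ is $\beta$-Lipschitz on $\partial\K$ in the units $D=1$. In Algorithm~\ref{alg:retract}, divide $\delta$ by $1+\beta$ and take $z=y$. Then the regret bounds of Theorems~\ref{thm:ogd} and~\ref{thm:main} hold deterministically, with $O(d\log(d\kappa(1+\beta)T))$ calls per round.
\end{theorem}

\begin{proof}
Let $s$ be a subgradient of $\gamma$ at a point $w\ne0$. The subgradient inequality at $0$ and at $2w$ gives $\ip{s}{w}=\gamma(w)$. Hence $\ip{s}{u}\le\gamma(u)\le1$ on $\K$, with equality at $w/\gamma(w)$. It follows that $s=N(w/\gamma(w))$.

Now let $y\notin\K$ and $w=y+\delta^2e_i$. We have $w\neq0$ because $\|y\|>1/\kappa>\delta^2$. Since $\gamma(y)>1$ and $\|w\|\le\gamma(w)$,
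\[
\Big\|\frac{w}{\gamma(w)}-\frac{y}{\gamma(y)}\Big\|\le\frac{\|w-y\|+|\gamma(w)-\gamma(y)|}{\gamma(y)}\le2\kappa\delta^2 .
\]
The subgradients $s$ at $y$ and $s'$ at $w$ therefore differ by at most $2\beta\kappa\delta^2\le2\kappa\delta$. Convexity gives $s_i\le\Delta_i(y)\le s_i'$, so $|v_i-s_i|\le3\kappa\delta$. Summing over $i$ proves \eqref{eq:close}. The rest of the proof of Lemma~\ref{lem:retract} is unchanged, so every run is good.
\end{proof}

\section{Conclusion}

We derived the static and adaptive regret bounds of \cite{LBGH} from two facts. The cost of making a point feasible is bounded by the regret of a linear loss, and one exponential sum controls the regret on all dyadic intervals. The resulting algorithm retracts a single point per round, so adaptivity costs no additional membership calls. The argument does not show whether the same regret can be attained with fewer than order $d\log T$ calls per round.

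\appendix

\section{Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:gauge}}

\begin{proof}
Since $\K$ is closed, convex and contains $0$, for $c>0$ we have $w\in c\K$ exactly when $c\ge\gamma(w)$. Homogeneity is immediate. The identity $a\K+b\K=(a+b)\K$ for $a,b>0$ makes $\gamma$ subadditive, and hence convex. The inclusions $\kappa^{-1}\B\subseteq\K\subseteq\B$ give $\|w\|\le\gamma(w)\le\kappa\|w\|$. Therefore $\gamma(w)-\gamma(w')\le\gamma(w-w')\le\kappa\|w-w'\|$.

One membership call decides whether $c\ge\gamma(w)$. To compute $\tilde\gamma(w)$, bisect $[0,\kappa\|w\|]$ until its length is at most $\theta$, and output the upper endpoint.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:dyadic}}

\begin{proof}
There are at most $T/2^k$ dyadic blocks of length $2^k$, so $\sum_J|J|^2\le T^2+\sum_{2^k\le T}2^kT\le3T^2$.

Dyadic blocks are nested or disjoint and include all singletons, so the maximal ones inside $I$ partition $I$. No length occurs three times, since otherwise the middle block would have its dyadic parent inside $I$. Hence there are at most $2(1+\log_2|I|)$ parts.

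List the powers of two not exceeding $|I|$ as $m_0>m_1>\cdots$. Then $2^{-j-1}|I|<m_j\le2^{-j}|I|$, so $\log(eT/m_j)\le(j+2)\log(eT/|I|)$. The sum of $\phi(|J|)$ over the parts is thus at most
\[
2\phi(|I|)\sum_{j\ge0}\sqrt{(j+2)2^{-j}}=O(\phi(|I|)).\qedhere
\]
\end{proof}

\end{document}
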